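# Functional Multiple-Set Canonical Correlations from Discretely Observed Curves: Minimax Rates up to Logarithmic Factors and Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately the population criterion values of functional multiple-set canonical correlation analysis can be estimated when each of $n$ subjects provides $m\ge2$ noisy measurements per curve at independent uniform times. For two sets, this is the problem of estimating functional canonical correlations. We assume centered sub-Gaussian data, a simple and separated criterion value, marginal covariance operators of smoothness $a\ge1$, and a source condition of order $\nu\in(0,1]$ on the correlation operator. Up to logarithmic factors in its last two terms, the minimax rate is

$$n^{-1/2}+n^{-2a\nu}+(nm^2)^{-2a\nu/(2a+1)},$$

uniformly in $m$. The upper bound is achieved by an estimator that uses neither $a$ nor $\nu$. If $m$ is fixed or diverges, and the first term dominates by a suitable logarithmic factor, the estimator is asymptotically normal with an estimable variance. For fixed $m$, root-$n$ estimation over the class is possible if $\nu>1/2+1/(4a)$ and impossible if $\nu<1/2+1/(4a)$. In particular, the usual condition for the existence of canonical weight functions, which corresponds to $\nu=1/2$, does not suffice for root-$n$ estimation from sparse data.

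**Keywords:** Functional data analysis; Multiple-set canonical correlation analysis; Sparse longitudinal data; Minimax rate; Phase transition

## 1. Introduction

Many longitudinal studies follow several variables on each subject, and a principal aim is to measure how strongly their trajectories are associated. Functional data analysis models the trajectories as random curves. The data, however, consist of finitely many noisy values from each curve, sometimes only two or three (Yao et al., 2005).

The standard measures of linear association are provided by canonical correlation analysis (CCA; Hotelling, 1936) and its multiple-set versions (Kettenring, 1971). For two random curves, Leurgans et al. (1993) showed that regularization is indispensable, and He et al. (2003) and Eubank and Hsing (2008) developed the population theory. Hwang et al. (2012) proposed functional multiple-set CCA (FMCCA). Yamamoto and Terada (2026) formulated its population version, P-FMCCA, and gave a condition under which its weight functions exist. They left inference for this population object as an open problem.

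Most of the available sample theory assumes completely observed curves. Cupidon et al. (2007) derived limit laws for regularized canonical correlations, Lian (2014) and Fan and Lian (2016) studied convergence rates in functional and kernel CCA, and Górecki et al. (2025) obtained consistency rates for multiple sets. For sparse observations, Shin and Lee (2015) and Sort et al. (2024) proposed estimation methods. Minimax transitions from sparse to dense sampling are known for the mean function (Cai and Yuan, 2011), for prediction in functional linear regression (Yan and Yao, 2026a), and for principal components (Yan and Yao, 2026b).

To our knowledge, no corresponding result is available for canonical correlations. These are scalar parameters, so one may hope to estimate them faster than any function. On the other hand, they depend on inverses of unknown covariance operators, and sampling noise obscures precisely the small eigenvalues that matter for inversion.

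This paper determines the resulting accuracy for every sampling frequency. We consider $n$ subjects with $m\ge2$ uniformly distributed observation times per curve, sub-Gaussian curves and errors, and a simple, separated criterion value. The model has two regularity indices. The index $a\ge1$ measures the smoothness of the marginal covariances, and $\nu\in(0,1]$ measures how little association is carried by directions of small variance. The existence condition of Yamamoto and Terada (2026) corresponds to $\nu=1/2$.

Within this model, we make three contributions. First, we construct an estimator that adapts to $a$ and $\nu$ and whose error is of order $n^{-1/2}+\psi_{n,m}$, up to a logarithmic factor in the second term, where

$$\psi_{n,m}=n^{-2a\nu}+(nm^2)^{-2a\nu/(2a+1)}. \tag{1}$$

Second, when that term is negligible and $m$ is fixed or diverges, we obtain confidence intervals for the unregularized population value. Third, we prove a lower bound that matches up to logarithmic factors. It shows that the second term is unavoidable even if all cross-covariances are known.

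The estimator draws on two ideas from semiparametric inference: correcting an estimated inverse by products of independent estimates (Liu et al., 2017), and using independent estimates of a nuisance function (Newey and Robins, 2018). The lower bound uses priors with matching moments (Lepski et al., 1999). Its closest antecedents are the bounds of Verzelen and Gassiat (2018) and Kong and Valiant (2018) for explained variance with an unknown covariance matrix and completely observed vectors. Here, the priors are exchanged one random direction at a time, which allows us to match a growing number of moments under discrete sampling.

Section 2 describes the model. Section 3 presents the estimator and its properties. Section 4 gives the lower bounds and relates them to the existence of weight functions, and Section 5 discusses limitations. Theorems are proved in the Appendix. The lemmas and the proposition are proved in the Supplementary Materials at the end.

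## 2. Population formulation and discrete observations

### 2.1 Notation and data structure

Write $[M]=\{1,\dots,M\}$, fix $P\ge2$, and let $L_2^P$ be the product of $P$ copies of $L_2[0,1]$. Let $X=(X_1,\dots,X_P)$ be a random element of $L_2^P$ with covariance operator $\mathcal V=(\mathcal V_{pq})$. Its block-diagonal part is denoted by $\mathcal W$, and $\mathcal V_\star=\mathcal V-\mathcal W$. An operator norm carries no subscript, whereas $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ are the Hilbert–Schmidt and trace norms.

For $n$ independent copies $(X_{i1},\dots,X_{iP})$ of $X$, we observe the times $T_{ipj}$ and the values

$$Y_{ipj}=X_{ip}(T_{ipj})+\varepsilon_{ipj},\qquad i\in[n],\ p\in[P],\ j\in[m], \tag{2}$$

where $m\ge2$. The times are uniform on $[0,1]$. The errors are centered, with an unknown distribution that may depend on $p$. All times and errors are independent of one another and of the curves.

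**Assumption 1.** Each $X_p$ is centered, jointly measurable and mean-square continuous. For all $d\ge2$, $t\in[0,1]$ and $u\in L_2[0,1]$,

$$\|\langle X_p,u\rangle\|_{L^d}\le L\sqrt d\,\|\langle X_p,u\rangle\|_{L^2},\qquad \|X_p(t)\|_{L^d}\le L\sqrt d,\qquad \|\varepsilon_{ipj}\|_{L^d}\le L\sqrt d,$$

where $\|Z\|_{L^d}=(\mathbb E|Z|^d)^{1/d}$.

Let $\mathbb H_J\subset L_2^P$ consist of the functions whose components lie in the span of $1,\cos\pi t,\dots,\cos(J-1)\pi t$. We identify $\mathbb H_J$ with $\mathbb R^{PJ}$ through the orthonormal cosine basis and write $\Pi_J$ for the orthogonal projection onto it.

### 2.2 Canonical criterion values and regularity conditions

By Baker (1973), $\mathcal V_{pq}=\mathcal V_{pp}^{1/2}\mathcal R_{pq}\mathcal V_{qq}^{1/2}$ for a unique contraction $\mathcal R_{pq}$ between the closures of the ranges of $\mathcal V_{qq}$ and $\mathcal V_{pp}$. Extend it by zero, and let $\mathcal R$ have these off-diagonal blocks and zero diagonal blocks. Then

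$$\mathcal V_\star=\mathcal W^{1/2}\mathcal R\mathcal W^{1/2},\qquad \|\mathcal R\|\le P-1.$$

Fix $a\ge1$ and $\nu\in(0,1]$.

**Condition A.** For every $J\ge1$, $t_J:=\|(I-\Pi_J)\mathcal W(I-\Pi_J)\|\le LJ^{-a}$.

**Condition B.** $\mathcal R=\mathcal W^\nu\mathcal B$ for an operator $\mathcal B$ with $\|\mathcal B\|\le L$.

Condition A holds with $a=2$ for Brownian motions. It requires neither lower bounds on the eigenvalues of $\mathcal W$ nor gaps between them. Condition B is a source condition. Condition 2 of Yamamoto and Terada (2026) is exactly the requirement that $\mathcal R=\mathcal W^{1/2}\mathcal B$ with $\mathcal B$ Hilbert–Schmidt.

Condition B makes $\mathcal R$ compact. Let $r_1\ge r_2\ge\cdots$ be its positive eigenvalues, followed by zeros if there are finitely many. The $k$th *canonical criterion value* of P-FMCCA is

$$\rho_k=1+r_k.$$

When $P=2$, $r_k$ is the $k$th functional canonical correlation. We fix $k$ throughout.

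**Condition C.** $r_k-r_{k+1}\ge1/L$ and, if $k\ge2$, $r_{k-1}-r_k\ge1/L$.

Let $\mathcal P(a,\nu,L)$ be the class of laws satisfying Assumption 1 and Conditions A–C.

Let $\tilde\alpha_k=(\tilde\alpha_{k1},\dots,\tilde\alpha_{kP})$ be a unit eigenfunction of $\mathcal R$ for $r_k$. The setwise canonical variate $\eta_p$ is the mean-square limit of $\langle X_p,u\rangle$ as $\mathcal V_{pp}^{1/2}u\to\tilde\alpha_{kp}$. It always exists. The *weight function* $\alpha_k=\mathcal W^{-1/2}\tilde\alpha_k$ exists when $\tilde\alpha_k\in\operatorname{Im}\mathcal W^{1/2}$, which is guaranteed if $\nu\ge1/2$.

## 3. Estimation and inference for the canonical criterion values

### 3.1 Construction of the estimator

For $u\in L_2^P$, let $u^{(p)}$ retain only its $p$th component, and put $Y_{ij}[u]=\sum_pY_{ipj}u_p(T_{ipj})$. The symmetric bilinear forms

$$V_i(u,v)=\frac1{m(m-1)}\sum_{j\ne j'}Y_{ij}[u]\,Y_{ij'}[v],\qquad W_i(u,v)=\sum_pV_i(u^{(p)},v^{(p)}),\qquad A_i=V_i-W_i$$

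are unbiased for $\mathcal V$, $\mathcal W$ and $\mathcal V_\star$. On $\mathbb H_J$ we regard them as matrices. Averages over a block of subjects are denoted by $\hat W$ and $\hat A$. Set

$$\ell=\lceil\log_2n\rceil,\qquad N=n/\ell^8,\qquad n_0=\lfloor n/\ell^3\rfloor,\qquad \lambda_J=m^{-1}\sqrt{J/N}.$$

A *fresh block* consists of $n_0$ subjects not used before. Let $\mathcal J=\{1,2,4,\dots\}\cap[1,N]$.

**Step 1 (dimension).** Compute $\hat W_0$ and $\hat A_0$ from a fresh block. Let $\hat b_J$ be the largest eigenvalue of $\hat W_0$ on $\mathbb H_{2J}\ominus\mathbb H_J$. Choose the smallest $\hat J\in\mathcal J$ such that $\hat b_J\le\lambda_J$ for all $J\in\mathcal J\cap[\hat J,N/2]$. From now on, work on $\mathbb H_{\hat J}$ with $\lambda=\lambda_{\hat J}$.

**Step 2 (pilot).** With $\hat S_0=\hat W_0+\lambda I$, solve $\hat A_0\hat\alpha_j=\hat\theta_j\hat S_0\hat\alpha_j$, taking the eigenvalues in decreasing order and the eigenvectors $\hat S_0$-orthonormal. Put

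$$s_0=\hat\theta_k,\qquad G=\sum_{j\ne k}\frac{\hat\alpha_j\hat\alpha_j^\top}{\hat\theta_j-\hat\theta_k}.$$

**Step 3 (update).** Given a value $s$, start from $z_0=\hat\alpha_k$ and compute

$$z_t=z_{t-1}-G\{\hat A_t-s(\hat W_t+\lambda I)\}z_{t-1},\qquad t\in[\ell], \tag{3}$$

using a fresh block for each $t$. Call the result $z$. Repeat with further fresh blocks to obtain $z'$. On a separate evaluation block, compute

$$\hat A(z,z')\big/\hat W(z,z').$$

The updated value $s^+$ is the point of $[s_0-1/\ell,s_0+1/\ell]$ nearest to this ratio, or $s_0$ if the denominator vanishes.

**Step 4 (output).** Apply Step 3 successively to obtain $s_1,\dots,s_{\ell+1}$. The first $\ell$ evaluation blocks are fresh blocks. The last consists of all remaining subjects, of which there are $n\{1-O(1/\ell)\}$. Set $\hat\rho_k=1+s_{\ell+1}$.

If $n$ is too small or Step 2 is undefined, set $\hat\rho_k=1$.

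The fresh blocks make the expectation of (3) follow the population recursion exactly. The independence of $z$ and $z'$ then removes the quadratic bias of an ordinary Rayleigh quotient.

### 3.2 Rate of convergence and limiting distribution

**Theorem 1.** *Let $a\ge1$, $\nu\in(0,1]$ and $L>0$. In model (2),*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{m\ge2}\ \sup_{\mathbb P\in\mathcal P(a,\nu,L)}\mathbb P\Big(|\hat\rho_k-\rho_k|>C\big\{n^{-1/2}+(\log n)^{16a\nu}\psi_{n,m}\big\}\Big)=0.$$

For inference, let $\hat v$ be the average of $\{(V_i-\hat\rho_kW_i)(z,z')\}^2$ over the last evaluation block, with $z,z'$ taken from the last update.

**Theorem 2.** *Fix $\mathbb P\in\mathcal P(a,\nu,L)$. Suppose that $m$ is constant or tends to infinity, and that $\sqrt n(\log n)^{16a\nu}\psi_{n,m}\to0$. Then*

$$\sqrt n(\hat\rho_k-\rho_k)=n^{-1/2}\sum_{i=1}^n\Phi_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,v),\qquad \hat v\xrightarrow{p}v=\mathbb E\Phi_1^2,$$

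*where $\Phi_i$ is given as follows.*

*(a) If $m\to\infty$, then $\Phi_i=(\sum_p\eta_{ip})^2-\rho_k\sum_p\eta_{ip}^2$, where $\eta_{ip}$ is the value of $\eta_p$ for subject $i$.*

*(b) If $m$ is constant, the rate assumption is equivalent to $\nu>1/2+1/(4a)$, and $\Phi_i=(V_i-\rho_kW_i)(\alpha_k,\alpha_k)$.*

If $v>0$, the usual normal interval with standard error $(\hat v/n)^{1/2}$ is therefore asymptotically valid. In case (a), the limit is the one obtained when the canonical variates themselves are observed. For two jointly Gaussian processes, it has the classical variance $(1-r_k^2)^2$.

## 4. Lower bounds and their relationship to the existence of weight functions

The next theorem shows that none of the exponents in Theorem 1 can be improved.

**Theorem 3.** *Let $a\ge1$ and $\nu\in(0,1]$. There are $L_0,c>0$, depending only on $P,k,a,\nu$, such that for $L\ge L_0$, all sufficiently large $n$, and all $m\ge2$,*

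$$\inf_{\hat\rho}\ \sup_{\mathbb P\in\mathcal P(a,\nu,L)}\mathbb P\Big(|\hat\rho-\rho_k|\ge c\big\{n^{-1/2}+(\log n)^{-5}\psi_{n,m}\big\}\Big)\ge\frac13,$$

*where the infimum is over all estimators in model (2). Moreover:*

*(a) The bound holds within the subclass with Gaussian curves, standard normal errors and $\|\mathcal B\|_{\rm HS}\le L$.*

*(b) The term involving $\psi_{n,m}$ remains if $\mathcal V_\star$ is known.*

*(c) If the curves are observed completely and without error, the bound holds with $n^{-2a\nu}$ in place of $\psi_{n,m}$.*

Comparing exponents in Theorems 1 and 3 gives the sampling frequency needed for the parametric rate.

**Corollary 1.** *Let $L\ge L_0$ and $m\asymp n^\beta$ with $\beta\ge0$, and put*

$$\beta^*=\frac{2a+1}{8a\nu}-\frac12.$$

*The rate $n^{-1/2}$ is attainable uniformly over $\mathcal P(a,\nu,L)$ if $a\nu>1/4$ and $\beta>\beta^*$. It is not attainable if $a\nu<1/4$ or $\beta<\beta^*$.*

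*Remark 1.* The threshold $a\nu=1/4$ parallels the one for quadratic functionals in Bickel and Ritov (1988). The sampling term has a different origin. On $\mathbb H_J$, discrete sampling adds covariance noise of operator norm about $\sqrt{J/(nm^2)}$, while truncation leaves out variances of order $J^{-a}$. These balance at $J\asymp(nm^2)^{1/(2a+1)}$. Directions of smaller variance can still contribute $J^{-2a\nu}$ to $\rho_k$.

*Remark 2.* Under the existence condition of Yamamoto and Terada (2026), the rate for fixed $m$ is $n^{-a/(2a+1)}$ up to logarithmic factors, and $\beta^*=1/(4a)$. For curves with the smoothness of Brownian motion, the rate is thus $n^{-2/5}$, and the transition to root-$n$ estimation occurs at about $n^{1/8}$ observations per curve.

Existence of the weight function is therefore not sufficient for root-$n$ estimation from sparse data. In the following local sense, it is necessary.

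**Proposition 1.** *Let $m$ be fixed. Let $\mathbb P\in\mathcal P(a,\nu,L)$ have Gaussian curves and standard normal errors, with $I+\mathcal R$ invertible. If $\alpha_k$ does not exist, there are Gaussian laws $\mathbb P_n\in\mathcal P(a,\nu,2L)$ such that the total variation distance between the distributions of the data under $\mathbb P_n$ and $\mathbb P$ tends to zero, whereas $\sqrt n\,|\rho_k(\mathbb P_n)-\rho_k(\mathbb P)|\to\infty$.*

**Example 1.** Consider the first two examples of Yamamoto and Terada (2026), with Gaussian scores, cosine eigenfunctions, standard normal errors and $k=1$. The marginal eigenvalues are $j^{-2}$, so $a=2$, and each off-diagonal block of $\mathcal R$ is $g\otimes g$.

In their second example, $g$ has coefficients $j/(j+1)^3$, and Condition B holds for every $\nu<3/4$. Since $3/4>5/8$, Theorem 2 applies with only two observations per curve.

In their first example, the coefficients are $j/(j+1)^2$. The weight function does not exist, and Proposition 1 applies for every fixed $m$. Nevertheless, Condition B holds for every $\nu<1/4$, so Theorem 2 applies when $m\asymp n^\beta$ with $\beta>3/4$.

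## 5. Concluding Remarks

Under Assumption 1 and Conditions A–C, we have identified the minimax exponents for P-FMCCA criterion values at every sampling frequency. The results also clarify the statistical role of weight functions. Their existence is not needed for inference from sufficiently dense data, whereas root-$n$ estimation from sparse data requires more than their existence.

Several limitations remain. First, our bounds differ by a power of $\log n$, so the boundary cases of Corollary 1 are not decided. Second, we do not claim that the variance in Theorem 2(b) is the smallest possible. Third, the block sizes were chosen to simplify the proofs and are not intended for moderate sample sizes. Finally, multiple eigenvalues and observation times that depend on the curves are not covered.

## Appendix A. Proofs of Theorems

Throughout, $n$ is large, and the positive constants $c,C$ depend only on $P,k,a,\nu,L$. In particular, they do not depend on $m$. We write $r=r_k$.

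### A.1 Proof of Theorem 1

Define

$$Q(u)=\langle u,\mathcal Wu\rangle+\|u\|^2/m,\qquad \|u\|_J^2=\langle u,\mathcal Wu\rangle+\lambda_J\|u\|^2.$$

We use three lemmas.

**Lemma 1.** *(a) For $u,v\in L_2^P$,*

$$\mathbb E\{V_i(u,v)-\langle X_i,u\rangle\langle X_i,v\rangle\}^2\le\frac Cm\{Q(u)\|v\|^2+Q(v)\|u\|^2\}, \tag{4}$$

$$\mathbb E\{V_i(u,v)^2+W_i(u,v)^2+A_i(u,v)^2\}\le CQ(u)Q(v), \tag{5}$$

*where $X_i=(X_{i1},\dots,X_{iP})$.*

*(b) There is an event $\Omega$, determined by the first block and of probability at least $1-C\ell^{-1/2}$, on which*

$$|(\hat W_0-\mathcal W)(u,v)|+|(\hat A_0-\mathcal V_\star)(u,v)|\le\ell^{-5/4}\|u\|_J\|v\|_J$$

*for all $J\in\mathcal J$ and $u,v\in\mathbb H_{2J}$.*

**Lemma 2.** *On $\Omega$, $(\lambda_{\hat J}+t_{\hat J})^{2\nu}\le C\ell^{16a\nu}\psi_{n,m}$.*

**Lemma 3.** *Let $\lambda>0$, and suppose that $b=\lambda+t_J$ is sufficiently small. Let $A,W$ be the compressions of $\mathcal V_\star,\mathcal W$ to $\mathbb H_J$, and put $S=W+\lambda I$. The $k$th largest eigenvalue $\theta$ of $A\alpha=\theta S\alpha$ is simple and at distance at least $1/(2L)$ from the others. It has an eigenvector with $\alpha^\top S\alpha=1$ and*

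$$|\theta-r|+\|\mathcal W^{1/2}\alpha-\tilde\alpha_k\|+\sqrt\lambda\,\|\alpha-\alpha^\circ\|\le Cb^\nu.$$

*Here $\alpha^\circ=\alpha_k$ if $\nu>1/2$ and $\alpha^\circ=0$ otherwise. In both cases, $\|\alpha^\circ\|\le C$.*

Condition on the first block, assume $\Omega$, and apply Lemma 3 with $J=\hat J$ and $\lambda=\lambda_J$. By Lemma 2, $b\le n^{-c}$. Write $\langle u,v\rangle_S=u^\top Sv$, and use $\|\cdot\|_S$ for the associated vector and operator norms. With $\tau=1+1/(m\lambda)=1+\sqrt{N/J}$,

$$Q(u)\le\tau\|u\|_S^2\quad(u\in\mathbb H_J),\qquad J\tau^2\le4N. \tag{6}$$

**The pilot.** The estimator does not depend on the sign of $\hat\alpha_k$. For a suitable sign, Lemma 1(b) and the Weyl and Davis–Kahan inequalities, applied in $S$-orthonormal coordinates, give

$$|s_0-\theta|+\|\hat\alpha_k-\alpha\|_S\le C\ell^{-5/4},\qquad \|GS\|_S\le C.$$

In particular, $|s_0-r|\le1/(2\ell)$. Put

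$$\alpha^*=\frac{\alpha}{\hat\alpha_k^\top\hat S_0\alpha}=\{1+O(\ell^{-5/4})\}\alpha.$$

Then $z_0-\alpha^*\in\operatorname{Im}G$.

**One run of (3).** Fix $s$ with $|s-s_0|\le1/\ell$, and set

$$h=b^\nu+|s-r|+n^{-1},\qquad \omega=1+\tau h^2.$$

Lemma 3 gives $|s-\theta|\le Ch$ and $Q(\alpha^*)\le C\omega$. The matrix $G(\hat A_0-s_0\hat S_0)$ is the identity on $\operatorname{Im}G$. Hence $\mathcal L=I-G(A-sS)$ maps $\operatorname{Im}G$ into itself, with $S$-norm at most $C/\ell\le1/4$ there. The errors $y_t=z_t-\alpha^*$ belong to $\operatorname{Im}G$ and satisfy

$$y_t=\mathcal Ly_{t-1}+(s-\theta)GS\alpha^*-GE_tz_{t-1},\qquad E_t=\hat A_t-A-s(\hat W_t-W). \tag{7}$$

The matrix $E_t$ is centered and independent of $z_{t-1}$. By (5) and (6), for any fixed matrix $B$ and $\|u\|_S\le1$,

$$\mathbb E\langle u,BE_tz_{t-1}\rangle_S^2\le C\|BS\|_S^2\,\frac\tau{n_0}\,\mathbb EQ(z_{t-1}). \tag{8}$$

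Let $x_t=\tau\mathbb E\|y_t\|_S^2$, so that $\mathbb EQ(z_t)\le C\omega+2x_t$. Summing (8) over an $S$-orthonormal basis and using (7), we obtain

$$x_t\le\frac18x_{t-1}+C\tau h^2+C\frac{J\tau^2}{n_0}(\omega+x_{t-1}).$$

Since $J\tau^2/n_0\le C\ell^{-5}$ and $x_0\le\tau$,

$$x_t\le4^{-t}\tau+C(\tau h^2+\ell^{-5}),\qquad \mathbb EQ(z_t)\le C(\omega+4^{-t}\tau). \tag{9}$$

Write $z=\bar z+f$, where $\bar z=\mathbb Ez$. Taking expectations in (7) gives $\|\bar z-\alpha^*\|_S\le Ch$. Moreover,

$$f=-\sum_{t=1}^\ell\mathcal L^{\ell-t}GE_tz_{t-1}$$

is a sum of martingale differences. From (8), (9) and $4^{-\ell}\tau\le1$,

$$\sup_{\|u\|_S\le1}\mathbb E\langle u,f\rangle_S^2\le\sigma^2:=\frac{C\tau\omega}{n_0},\qquad \sqrt J\sigma^2\le C(\ell^{-1}n^{-1/2}+h^2). \tag{10}$$

The last inequality follows from (6) and $\sqrt N/n_0\le C\ell^{-1}n^{-1/2}$.

**The ratio.** Define

$$\mathcal D(u,v)=u^\top(A-rW)v=\langle\mathcal W^{1/2}u,(\mathcal R-r)\mathcal W^{1/2}v\rangle.$$

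The function $\mathcal W^{1/2}\bar z$ is within $Ch$ of a multiple of $\tilde\alpha_k$, which is annihilated by $\mathcal R-r$. Therefore

$$|\mathcal D(\bar z,\bar z)|\le Ch^2,\qquad |\mathcal D(\bar z,u)|\le Ch\|u\|_S,\qquad |\mathcal D(u,v)|\le C\|u\|_S\|v\|_S.$$

Write $z'=\bar z+f'$, where $f'$ is an independent copy of $f$. Conditioning on $f'$ gives $\mathbb E\mathcal D(f,f')^2\le C\sigma^2\mathbb E\|f'\|_S^2\le CJ\sigma^4$. Thus

$$\mathbb E|\mathcal D(z,z')|\le C(h^2+h\sigma+\sqrt J\sigma^2)\le C(h^2+\ell^{-1}n^{-1/2}). \tag{11}$$

Suppose that the evaluation block has $n_1\ge n_0$ subjects. By (5), (9) and independence, $(\hat A-A)(z,z')$ and $(\hat W-W)(z,z')$ have root mean squares at most

$$C\omega/\sqrt{n_1}\le C(n_1^{-1/2}+h^2).$$

The denominator $\hat W(z,z')$ has mean $\bar z^\top W\bar z=1+O(1/\ell)$. Its variance is at most

$$C(\sigma^2+J\sigma^4+\omega^2/n_1)\le C(h^2+n_1^{-1/2}). \tag{12}$$

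The interval in Step 3 contains $r$ and has length at most one. By (11), (12) and Chebyshev's inequality,

$$\mathbb E|s^+-r|\le2\mathbb E|(\hat A-r\hat W)(z,z')|+\mathbb P\{\hat W(z,z')<1/2\}\le C(h^2+n_1^{-1/2}). \tag{13}$$

**Iteration.** Because $|s_j-r|\le2/\ell$, (13) yields

$$\mathbb E|s_j-r|\le\frac C\ell\,\mathbb E|s_{j-1}-r|+C(b^{2\nu}+n_0^{-1/2}),\qquad j\in[\ell].$$

Hence $\mathbb E|s_\ell-r|\le C(b^{2\nu}+n_0^{-1/2})$. In the last update, it follows that

$$h^2=O_p(b^{2\nu}+n_0^{-1}), \tag{14}$$

uniformly over $m$ and the class. A final application of (13), conditionally on $s_\ell$ and with $n_1\sim n$, gives $\hat\rho_k-\rho_k=O_p(b^{2\nu}+n^{-1/2})$ uniformly. Lemmas 1(b) and 2 complete the proof. ∎

### A.2 Proof of Theorem 2

We use the preceding notation for the last update. The rate assumption and (14) give $h^2=o_p(n^{-1/2})$, and therefore $\tau h^2=o_p(1)$. By (11) and (12),

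$$\mathcal D(z,z')=o_p(n^{-1/2}),\qquad \hat W(z,z')\xrightarrow{p}1.$$

The ratio in Step 3 is $r+O_p(n^{-1/2})$, so it equals $s_{\ell+1}$ with probability tending to one.

By (6) and (9), $Q(z-\alpha^*)=o_p(1)$. Lemma 3 gives $\|\alpha-\alpha^\circ\|^2/m\le C\tau b^{2\nu}\to0$. Consequently,

$$\|\mathcal W^{1/2}z-\tilde\alpha_k\|^2+\|z-\alpha^\circ\|^2/m=o_p(1), \tag{15}$$

and the same holds for $z'$.

Conditionally on $z,z'$, the variables $(V_i-\rho_kW_i)(z,z')-\Phi_i$ in the last block are independent and identically distributed, with mean $\mathcal D(z,z')$. We claim that their second moment is $o_p(1)$.

In case (b), $\alpha^\circ=\alpha_k$, so (15) says that $Q(z-\alpha_k)=o_p(1)$. The claim follows from (5) and bilinearity. In case (a), (15) gives $\|z\|^2/m=o_p(1)$ and $Q(z)=O_p(1)$. By (4), we may replace $V_i$ and $W_i$ by their versions based on complete curves. Assumption 1 and (15) show that $\langle X_{ip},z_p\rangle-\eta_{ip}$ has conditional $L^4$-norm $o_p(1)$, and likewise for $z'$. This proves the claim.

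The average of these variables is therefore $o_p(n^{-1/2})$. Since $n_1/n\to1$, the asserted expansion and normal limit follow. The claim and the law of large numbers also show that the average of $\{(V_i-\rho_kW_i)(z,z')\}^2$ converges in probability to $v$. Replacing $\rho_k$ by $\hat\rho_k$ has a negligible effect by (5). ∎

### A.3 Proof of Theorem 3

We treat two cases in parallel. In Case I, the data follow (2), $m\le n^a$, and

$$J=\lceil(nm^2)^{1/(2a+1)}\rceil\le n.$$

In Case II, the curves are completely observed and $J=C_0n$ for a large integer $C_0$. In both cases, we prove a lower bound of order $J^{-2a\nu}/\log^5n$. This accounts for $\psi_{n,m}$ at every $m$, because model (2) can be simulated from complete curves and the first term of (1) dominates when $m>n^a$.

For a small $c_0>0$, define

$$K=2\ell,\quad M=\lceil\sqrt J/K\rceil,\quad \zeta_*=\frac1{4K^2},\quad \gamma^2=\frac{\zeta_*}M,\quad \lambda=c_0J^{-a},\quad h=(\lambda\zeta_*)^\nu.$$

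Note that $\gamma^4\le1/J$. The constants in this proof do not depend on $L$.

**Lemma 4.** *There are probability measures $\mu_0,\mu_1$ on $[\zeta_*,1)$ whose moments of order less than $K$ agree, and which satisfy*

$$\int\frac{\zeta_*}\zeta\,d\mu_0\ge\frac5{3(2K-1)},\qquad \int\frac{\zeta_*}\zeta\,d\mu_1\le\frac3{5(2K-1)}.$$

**The priors.** Under prior $\iota\in\{0,1\}$, draw $\zeta_1,\dots,\zeta_M$ independently from $\mu_\iota$. Independently of these, draw $u_1,\dots,u_M\in\mathbb R^J$. In Case I, they are independent and uniform on $\{\pm J^{-1/2}\}^J$. In Case II, they form a uniformly distributed orthonormal system. Put

$$\Gamma_1=\begin{cases}\sum_l\{\zeta_lu_lu_l^\top+(1-\zeta_l)I/J\}&\text{in Case I},\\[2pt] I-\sum_l(1-\zeta_l)u_lu_l^\top&\text{in Case II},\end{cases}\qquad \Gamma=\begin{pmatrix}3&\gamma\sum_lu_l^\top\\ \gamma\sum_lu_l&\Gamma_1\end{pmatrix}.$$

Index the coordinates by $0,\dots,J$, and let $e_0$ be the first coordinate vector. Since

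$$\begin{pmatrix}1/M&\gamma u_l^\top\\ \gamma u_l&\zeta_lu_lu_l^\top\end{pmatrix}\succeq0, \tag{16}$$

we have $\Gamma\succeq2e_0e_0^\top$.

Take $\phi\in C_c^\infty(0,1/3)$ of unit norm, and put $\phi_j(t)=\sqrt J\,\phi\{Jt-(j-1)/3\}$ for $j\in[J]$. Also fix a unit function $\phi_0\in C_c^\infty(1/3,2/3)$ and orthonormal functions $\chi_1,\dots,\chi_k\in C_c^\infty(2/3,1)$.

Let $F_j,F_j'$, $j\in[k]$, be independent standard normal variables. Let $\xi\sim\mathcal N(0,\Gamma)$ be the sum of $hF_k'e_0$ and an independent Gaussian vector. With $\varrho_j=(k+1-j)/(k+1)$, define

$$X_1=\sum_{j=1}^kF_j\chi_j+\sqrt\lambda\sum_{j=0}^J\xi_j\phi_j,\qquad X_2=\sum_{j=1}^k\Big(\varrho_jF_j+\sqrt{1-\varrho_j^2}\,F_j'\Big)\chi_j.$$

For $p\ge3$, let $X_p$ be an independent standard normal multiple of $\chi_1$. All errors are standard normal. The operator $\mathcal V_\star$ does not depend on the $u_l$ or $\zeta_l$.

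**Separation.** Let $U=(u_1,\dots,u_M)$. Since $\mathbb E\|U^\top U-I\|_{\rm HS}^2\le M^2/J\to0$, the event $\mathcal E=\{\|U^\top U-I\|\le1/2\}$ has probability tending to one. Put $\bar b=\sum_l(1-\zeta_l)/J$ in Case I and $\bar b=0$ in Case II. On $\mathcal E$, the Schur complement formula gives $(\Gamma^{-1})_{00}=1/(3-\Theta)$, where

$$\Theta=\gamma^2\mathbf 1^\top U^\top\Gamma_1^{-1}U\mathbf 1=\gamma^2\mathbf 1^\top\{\operatorname{diag}(\zeta_l)+\bar b(U^\top U)^{-1}\}^{-1}\mathbf 1\le1.$$

As $\bar b\le M/J=o(\zeta_*)$,

$$\Theta=\{1+o(1)\}\frac1M\sum_l\frac{\zeta_*}{\zeta_l}.$$

The average has standard deviation at most $M^{-1/2}=o(1/K)$. By Lemma 4, with probability tending to one, $\Theta\ge3/(4K)$ under prior 0 and $\Theta\le1/(3K)$ under prior 1.

The positive eigenvalues of $\mathcal R$ are the canonical correlations of $X_1$ and $X_2$. These are $\varrho_1,\dots,\varrho_{k-1}$ and

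$$r_k=\left\{\varrho_k^2+(1-\varrho_k^2)\frac{h^2}{3-\Theta}\right\}^{1/2}.$$

The two priors therefore concentrate on sets whose values of $\rho_k$ are separated by at least

$$ch^2/K\ge cJ^{-2a\nu}K^{-1-4\nu}\ge cJ^{-2a\nu}/\log^5n. \tag{17}$$

**Membership in the class.** Work on $\mathcal E$. Since $\Theta\le1$, the Cauchy–Schwarz inequality gives

$$\operatorname{diag}(1,\Gamma_1/2)\preceq\Gamma\preceq\operatorname{diag}(5,3\Gamma_1/2).$$

Thus $\|\Gamma\|\le5$, and $\Gamma\succeq(\zeta_*/4)I$ on the invariant subspace spanned by $e_0$ and the vectors $(0,u_l)$. It follows that

$$\|\mathcal W^{-\nu}\mathcal R\|_{\rm HS}^2\le2k+h^2\lambda^{-2\nu}\|\Gamma^{-\nu-1/2}e_0\|^2\le2k+4^{2\nu}(\Gamma^{-1})_{00}\le2k+8.$$

This verifies Condition B in the Hilbert–Schmidt norm. Condition C holds because $h\to0$. The pointwise variances are at most $C(1+\lambda J)\le C$, which gives Assumption 1.

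For Condition A, fix an integer $d\ge a/2$. A unit function in the span of $\phi_0,\dots,\phi_J$ has compact support in $(0,1)$, and its $d$th derivative has norm at most $CJ^d$. By integration by parts, its squared distance from the span of the first $J'$ cosines is at most

$$\min\{1,C(J/J')^{2d}\}\le C(J/J')^a.$$

The same argument applies to the fixed functions $\chi_j$. Hence $t_{J'}\le C(1+\lambda J^a)J'^{-a}\le CJ'^{-a}$ for every $J'$. The law therefore belongs to $\mathcal P(a,\nu,L_0)$ for a suitable $L_0$.

**Indistinguishability.** Consider the following experiments, each involving a single direction $u$ and a single value $\zeta$.

(I) The vector $u$ is uniform on $\{\pm J^{-1/2}\}^J$. We observe $n$ curves $\sqrt\lambda\sum_j\xi_j\phi_j$ as in (2), with standard normal errors and Gaussian scores of covariance

$$\Gamma_{\rm I}=\begin{pmatrix}1&\gamma u^\top\\ \gamma u&\zeta uu^\top+(1-\zeta)I/J\end{pmatrix}.$$

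(II) The vector $u$ is uniform on the unit sphere of $\mathbb R^{J-M+1}$. We observe $n$ centered Gaussian vectors of covariance

$$\Gamma_{\rm II}=\begin{pmatrix}1&\gamma u^\top\\ \gamma u&I-(1-\zeta)uu^\top\end{pmatrix}.$$

**Lemma 5.** *If $c_0$ is small enough and $C_0$ is large enough, then in either experiment the mixture distributions under $\zeta\sim\mu_0$ and $\zeta\sim\mu_1$ are within $C/n$ in total variation.*

Pass from prior 0 to prior 1 by changing the distribution of one $\zeta_l$ at a time. At the $l$th step, condition on all $(u_{l'},\zeta_{l'})$ with $l'\ne l$. Subtract from $\Gamma$ the matrix $\Gamma_{\rm I}$ or $\Gamma_{\rm II}$ formed from $(u_l,\zeta_l)$. In Case II, its lower block is placed on the orthogonal complement of the other directions.

The remainder does not depend on $(u_l,\zeta_l)$, and by (16) it dominates $e_0e_0^\top\succeq h^2e_0e_0^\top$. The full data can thus be generated from experiment (I) or (II) by adding independent processes of known joint distribution, which include all the $F_j,F_j'$. By Lemma 5, each step changes the distribution of the data by at most $C/n$. The two mixtures are therefore within $CM/n\to0$ in total variation.

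Compare any estimator with the midpoint of the gap in (17). The two error probabilities of the resulting test sum to at least $1-o(1)$. Hence, for some law in the class, the estimator errs by at least half the gap with probability at least $1/2-o(1)$.

Finally, set $\lambda=0$ and compare $\varrho_k$ with $\varrho_k+cn^{-1/2}$. The Kullback–Leibler divergence for $n$ complete observations is $O(c^2)$. For small $c$, the total variation distance is at most $1/3$, and the same testing argument gives the term $n^{-1/2}$. Taking the largest of the three lower bounds proves the theorem, including (a)–(c). ∎

## Supplementary Materials

### S.1 Proofs of Lemmas

#### S.1.1 Proof of Lemma 1

(a) Suppress $i$, and write $Y_j[u]=\langle X,u\rangle+\delta_j(u)$. Given $X$, the $\delta_j$ are independent, identically distributed and centered, with

$$\mathbb E\{\delta_j(u)^2\mid X\}\le\Lambda(u):=\sum_p\int u_p(t)^2\{X_p(t)^2+2L^2\}\,dt.$$

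Minkowski's inequality gives $\|\Lambda(u)\|_{L^2}\le C\|u\|^2$. With $\bar\delta=m^{-1}\sum_j\delta_j$,

$$V(u,v)-\langle X,u\rangle\langle X,v\rangle=\langle X,u\rangle\bar\delta(v)+\langle X,v\rangle\bar\delta(u)+\frac{\sum_{j\ne j'}\delta_j(u)\delta_{j'}(v)}{m(m-1)}. \tag{S.1}$$

The three terms have conditional second moments at most $\langle X,u\rangle^2\Lambda(v)/m$, $\langle X,v\rangle^2\Lambda(u)/m$ and $4\Lambda(u)\Lambda(v)/m^2$. Also, $\|\langle X,u\rangle\|_{L^4}^2\le C\langle u,\mathcal Wu\rangle$. The Cauchy–Schwarz inequality proves (4) and the bound for $V$ in (5). The bounds for $W$ and $A$ follow from $Q(u)=\sum_pQ(u^{(p)})$.

(b) We use the following consequence of the main theorem of Tropp (2016). For independent, centered, symmetric random matrices $Z_i$ of order $D\ge2$,

$$\Big(\mathbb E\Big\|\sum_iZ_i\Big\|^2\Big)^{1/2}\le C\sqrt{\log D}\,\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+C\log D\,\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}.$$

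Fix $J\in\mathcal J$. On $\mathbb H_{2J}$, let $S=\Pi_{2J}\mathcal W\Pi_{2J}+\lambda_JI$, $\tilde V_i=S^{-1/2}V_iS^{-1/2}$ and $\tau=1+1/(m\lambda_J)$. Summing (5) over a basis gives $\|\mathbb E\tilde V_i^2\|\le CJ\tau^2$.

Regard $\delta_j$ as a vector in $\mathbb H_{2J}$. By (S.1),

$$\|\tilde V_i\|\le C\Big\{\|S^{-1/2}\Pi_{2J}X\|^2+\frac{\|\bar\delta\|^2}{\lambda_J}+\frac{\sum_j\|\delta_j\|^2}{m^2\lambda_J}\Big\}.$$

Assumption 1 and the boundedness of the cosine basis imply that each coordinate of $S^{-1/2}\Pi_{2J}X$ and of $\delta_j$ has $L^d$-norm at most $C\sqrt d$. Conditional symmetrization and Khintchine's inequality give the bound $Cd/\sqrt m$ for each coordinate of $\bar\delta$. Hence $\|\tilde V_i\|$ has $L^d$-norm at most $Cd^2J\tau$. Taking $d=\ell$ gives $(\mathbb E\max_i\|\tilde V_i\|^2)^{1/2}\le C\ell^2J\tau$.

Since $J\tau^2\le4N$, the centered average of the $\tilde V_i$ over the first block has root mean square norm at most

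$$C\sqrt{\ell J\tau^2/n_0}+C\ell^3J\tau/n_0\le C\ell^{-2}.$$

The matrix $S$ is block diagonal, so the same bound holds for the diagonal and off-diagonal parts. Markov's inequality and a union bound over at most $\ell$ values of $J$ finish the proof. ∎

#### S.1.2 Proof of Lemma 2

For each power of two $J$, let $b_J$ be the norm of the compression of $\mathcal W$ to $\mathbb H_{2J}\ominus\mathbb H_J$. Then $b_J\le LJ^{-a}$. On $\Omega$, $|\hat b_J-b_J|\le(b_J+\lambda_J)/2$ for $J\in\mathcal J$. Thus

$$b_J\le\lambda_J/3\ \Longrightarrow\ \hat b_J\le\lambda_J\ \Longrightarrow\ b_J\le3\lambda_J.$$

Put $J_*=\min\{N,(Nm^2)^{1/(2a+1)}\}$, so that $\lambda_{J_*}\le J_*^{-a}$. The first implication and $\hat J\le N$ give $\hat J\le CJ_*$. Hence $\lambda_{\hat J}\le CJ_*^{-a}$.

The norm of a nonnegative operator is at most the sum of the norms of its diagonal blocks. Using the second implication and summing over powers of two, we get

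$$t_{\hat J}\le\sum_{J\ge\hat J}b_J\le3\sum_{J\le J_*/2}\lambda_J+L\sum_{J>J_*/2}J^{-a}\le CJ_*^{-a}.$$

Finally, $J_*^{-2a\nu}\le\ell^{16a\nu}\psi_{n,m}$. ∎

#### S.1.3 Proof of Lemma 3

Hölder's inequality for the spectral measure of $\mathcal W$ gives, for any contraction $\mathcal C$,

$$\|\mathcal C\mathcal W^t\|\le\|\mathcal C\mathcal W^s\|^{t/s},\qquad 0<t\le s. \tag{S.2}$$

Let $\mathcal Z=\mathcal W^{1/2}\Pi_J$, $\mathcal W'=\mathcal Z\mathcal Z^*$ and $\mathcal F=\mathcal ZS^{-1}\mathcal Z^*=\mathcal W'(\mathcal W'+\lambda)^{-1}$. Since $\|\mathcal W-\mathcal W'\|=t_J$, we have $\|(I-\mathcal F)\mathcal W\|\le b$. Condition B and (S.2) give

$$\|(I-\mathcal F^{1/2})\mathcal R\|\le\|(I-\mathcal F)\mathcal R\|\le Lb^\nu.$$

The nonzero eigenvalues of $S^{-1/2}AS^{-1/2}$ are those of $\mathcal F^{1/2}\mathcal R\mathcal F^{1/2}$, which is within $2Lb^\nu$ of $\mathcal R$. Weyl's inequality proves the assertions about $\theta$ and shows that $\theta\ge1/(2L)$.

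Put $x=\mathcal W^{1/2}\alpha$. Then $\|x\|\le1$ and

$$\theta\alpha=S^{-1}\mathcal Z^*\mathcal Rx,\qquad (\mathcal R-\theta)x=(I-\mathcal F)\mathcal Rx. \tag{S.3}$$

Suppose first that $\nu\le1/2$. The quantity $\|(I-\mathcal F)^{1/2}\mathcal W^{1/2}\|^2$ is the spectral radius of $(I-\mathcal F)\mathcal W$, so it is at most $b$. Since $\lambda\mathcal ZS^{-2}\mathcal Z^*\preceq I-\mathcal F$, (S.2) yields

$$\sqrt\lambda\,\|\theta\alpha\|\le\|(I-\mathcal F)^{1/2}\mathcal W^\nu\mathcal Bx\|\le Lb^\nu.$$

If $\nu>1/2$, put $w=\mathcal W^{\nu-1/2}\mathcal Bx$. Then

$$\theta\alpha-w=S^{-1}\mathcal Z^*\mathcal W^{1/2}(I-\Pi_J)w-\lambda S^{-1}\Pi_Jw-(I-\Pi_J)w.$$

We have $\|S^{-1}\mathcal Z^*\|\le\lambda^{-1/2}$ and $\|(I-\Pi_J)\mathcal W^{1/2}\|=t_J^{1/2}$. By (S.2), the three terms have norms at most $L\lambda^{-1/2}t_J^\nu$, $L\lambda^{\nu-1/2}$ and $Lt_J^{\nu-1/2}$. Hence $\sqrt\lambda\,\|\theta\alpha-w\|\le3Lb^\nu$.

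In both cases, $1-\|x\|^2=\lambda\|\alpha\|^2\le C(b^{2\nu}+\lambda)\le Cb^\nu$. By (S.3), $\|(\mathcal R-r)x\|\le Cb^\nu$. Condition C now gives $\|x-\tilde\alpha_k\|\le Cb^\nu$ for a suitable sign.

Finally, when $\nu>1/2$, we have $r\alpha_k=\mathcal W^{\nu-1/2}\mathcal B\tilde\alpha_k$. Thus $\|\alpha_k\|\le C$ and $\|w-r\alpha_k\|\le Cb^\nu$, which proves the remaining bound. ∎

#### S.1.4 Proof of Lemma 4

Let $x=1-1/K$ and $\zeta=|1-xe^{\mathrm i\vartheta}|^2/4$. Under $\mu_\iota$, take $\vartheta$ uniform on $\{(2j+\iota)\pi/K:0\le j<K\}$. Then $\zeta\in[\zeta_*,1)$. For $d<K$, $\zeta^d$ is a trigonometric polynomial of degree less than $K$, so its two means agree. The Poisson kernel expansion gives

$$\frac{\zeta_*}\zeta=\frac1{2K-1}\sum_{j\in\mathbb Z}x^{|j|}e^{\mathrm ij\vartheta},\qquad \int\frac{\zeta_*}\zeta\,d\mu_\iota=\frac1{2K-1}\cdot\frac{1+(-1)^\iota x^K}{1-(-1)^\iota x^K}.$$

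The claim follows from $x^K\ge1/4$. ∎

#### S.1.5 Proof of Lemma 5

For symmetric matrices $\Delta,\Delta'$ of norm less than one, Gaussian integration gives

$$\int\frac{d\mathcal N(0,I+\Delta)\,d\mathcal N(0,I+\Delta')}{d\mathcal N(0,I)}=\det(I-\Delta\Delta')^{-1/2}. \tag{S.4}$$

In each experiment we choose a reference distribution. Let $\mathcal K$ be the inner product of the likelihood ratios of one subject at $(u,\zeta)$ and $(u',\zeta')$. With $\mu=\mu_0-\mu_1$ and $u,u'$ independent, the squared total variation distance is at most

$$\mathbb E_{u,u'}\iint\mathcal K^n\,d\mu(\zeta)\,d\mu(\zeta'). \tag{S.5}$$

Suppose that, for every $\zeta'\in[0,1]$, $\mathcal K^n$ extends analytically to $|\zeta|\le2$ and is bounded there by $B(u,u')$. Cauchy's estimate and the matching moments then give

$$\Big|\iint\mathcal K^n\,d\mu\,d\mu\Big|\le8\cdot2^{-K}B(u,u')\le8n^{-2}B(u,u'). \tag{S.6}$$

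Write $t=u^\top u'$.

**Experiment (I).** Put $s=\sqrt Ju\in\{\pm1\}^J$. The vector $(\xi_0,\sqrt J\xi_1,\dots,\sqrt J\xi_J)$ has covariance $I+H$, where

$$H=\begin{pmatrix}0&\gamma s^\top\\ \gamma s&\zeta(ss^\top-I)\end{pmatrix}.$$

Given the times, a subject's observations are a linear image of this vector plus standard normal noise. The columns of the design matrix are orthogonal because the $\phi_j$ have disjoint supports. Their squared norms satisfy $w_j\le C_1\lambda m_j$, where $m_j$ is the number of times in the support of $\phi_j$.

After normalization, a sufficient statistic therefore has distribution $\mathcal N(0,I+\Delta)$, with

$$\Delta=D^{1/2}HD^{1/2},\qquad D=\operatorname{diag}(d_0,\dots,d_J),\qquad d_j=\frac{w_j}{1+w_j}.$$

If $w_j=0$, the corresponding coordinate is taken to be an independent standard normal variable. The reference distribution has the same times and $\Delta=0$.

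Put $\kappa=C_1m\lambda$. The choices of $J$ and $\lambda$, together with $J\le n$ and $a\ge1$, give for small $c_0$

$$\sum_jd_j\le\kappa\le C_1c_0,\qquad n\kappa^2\le C_1^2c_0^2J,\qquad \kappa^2/m\le1/J. \tag{S.7}$$

For complex $|\zeta|\le2$, we have $\|\Delta\|_{\rm HS}\le2\kappa$. By (S.4), $\mathcal K=\mathbb E_D\det(I-\Delta\Delta')^{-1/2}$. The logarithmic series shows that this is analytic and that

$$|\mathcal K-1|\le\tfrac12|\mathbb E_D\operatorname{tr}(\Delta\Delta')|+C\,\mathbb E_D\|\Delta\Delta'\|_{\rm tr}^2. \tag{S.8}$$

Let $g=\sum_{j\ge1}d_js_js_j'$ and $\Sigma=\sum_{j\ge1}d_j^2$. Direct multiplication gives

$$\operatorname{tr}(\Delta\Delta')=2\gamma^2d_0g+\zeta\zeta'(g^2-\Sigma).$$

The variables $d_1,\dots,d_J$ are exchangeable given $d_0$, and $\mathbb Ed_1d_2\le\kappa^2/\{J(J-1)\}$. Each $m_j$ with $j\ge1$ is binomial with success probability at most $1/J$. Hence

$$|\mathbb Ed_0g|\le\kappa^2|t|,\qquad |\mathbb E(g^2-\Sigma)|\le2\kappa^2(t^2+J^{-1}),\qquad \mathbb E\Sigma\le\kappa^2(m^{-1}+J^{-1}). \tag{S.9}$$

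To bound the trace norm, put $f=\sqrt{d_0}\,e_0$, $v=D^{1/2}(0,s^\top)^\top$ and $D_1=\operatorname{diag}(0,d_1,\dots,d_J)$. Then $\Delta=\Delta_1-\zeta D_1$, where $\Delta_1=\gamma(fv^\top+vf^\top)+\zeta vv^\top$. Since $f$ is orthogonal to $v$ and $v'$,

$$\Delta_1\Delta_1'=\gamma^2d_0\,vv'^\top+g(\gamma f+\zeta v)(\gamma f+\zeta'v')^\top.$$

Bounding the terms that contain $D_1$ by products of Hilbert–Schmidt norms, we obtain

$$\|\Delta\Delta'\|_{\rm tr}\le C\kappa(\gamma^2\kappa+|g|+\sqrt\Sigma).$$

Together with (S.7)–(S.9) and $\gamma^4\le1/J$, this yields

$$|\mathcal K-1|\le C\kappa^2(t^2+J^{-1}).$$

For small $c_0$, it follows that $|\mathcal K|^n\le\exp\{(Jt^2+1)/4\}$. The even moments of $\sqrt Jt$ are at most those of a standard normal variable, so this bound has bounded expectation. Equations (S.5) and (S.6) prove the claim.

**Experiment (II).** Take the standard normal distribution as reference, and let $J'=J-M+1$. The matrix $\Delta=\Gamma_{\rm II}-I$ has norm less than one because $\gamma^2<\zeta<1$. By (S.4),

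$$\mathcal K=\{(1-\gamma^2t)^2-(1-\zeta)(1-\zeta')t^2\}^{-1/2}.$$

If $|t|\le1/4$, this is analytic for $|\zeta|\le2$, and $|\mathcal K|^n\le\exp\{Cn(t^2+J^{-1})\}$. The even moments of $\sqrt{J'}t$ are again dominated by Gaussian moments. For large $C_0$, (S.6) shows that this event contributes $O(n^{-2})$ to (S.5).

If $|t|>1/4$, we use only real $\zeta,\zeta'\in[\zeta_*,1)$. For these values,

$$0<\mathcal K\le(1-\gamma^2)^{-1}(1-t^2)^{-1/2}.$$

The density of $t$ is at most $C\sqrt{J'}(1-t^2)^{(J'-3)/2}$. The remaining contribution to (S.5) is therefore at most

$$C\sqrt{J'}\,2^n(15/16)^{(J'-3-n)/2},$$

which is $O(e^{-n})$ for large $C_0$. ∎

### S.2 Proof of Proposition 1

Choose $p$ with $\tilde\alpha_{kp}\notin\operatorname{Im}\mathcal V_{pp}^{1/2}$. There is a $q\ne p$ with $\tilde\alpha_{kq}\ne0$, because $r_k>0$ and $\mathcal R$ has zero diagonal blocks. Let $g_p$ and $g_q$ be unit functions, each a finite combination of eigenfunctions with positive eigenvalues of the corresponding marginal covariance.

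Add $\delta g_p(s)g_q(t)$ to the cross-covariance kernel of $X_p$ and $X_q$, leaving the marginal laws unchanged. Since $I+\mathcal R$ is positive and invertible, this defines a Gaussian law for small $\delta$. The change in $\mathcal W^{-\nu}\mathcal R$ is $\delta$ times a fixed finite-rank operator, so the law belongs to $\mathcal P(a,\nu,2L)$ for small $\delta$. First-order perturbation of the simple eigenvalue gives

$$\frac{d\rho_k}{d\delta}\Big|_{\delta=0}=2\langle\mathcal V_{pp}^{-1/2}g_p,\tilde\alpha_{kp}\rangle\,\langle\mathcal V_{qq}^{-1/2}g_q,\tilde\alpha_{kq}\rangle.$$

Fix $g_q$ so that the second inner product is nonzero. By the choice of $p$, the first is unbounded as $g_p$ varies. For each integer $M$, we can thus choose $g_p$ to make the derivative at least $M^2$.

Given the times, let $\Sigma_0$ and $\Sigma_\delta$ be the covariance matrices of one subject's observations. Both dominate $I$, so the Kullback–Leibler divergence is at most

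$$\tfrac12\|\Sigma_\delta-\Sigma_0\|_{\rm HS}^2=\delta^2\sum_jg_p(T_{ipj})^2\sum_{j'}g_q(T_{iqj'})^2.$$

Its expectation is $\delta^2m^2$. With $\delta=1/(M\sqrt n)$, the divergence for the whole sample is at most $m^2/M^2$, while $\sqrt n$ times the change in $\rho_k$ is at least $M/2$ for all large $n$. Let $M=M(n)$ tend to infinity sufficiently slowly, and apply Pinsker's inequality. ∎
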